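\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Nested SHANG: Acceleration under Curvature-Weighted Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under multiplicative noise of level $\sigma$, accelerated methods use about $(1+\sigma^2)\sqrt{L/\mu}$ stochastic gradients to halve the error, as if all the noise lay in the directions of largest curvature. We show that the noise only has to be measured in the norm defined by the square root of the Hessian. If $\tau\le\sigma^2\sqrt L$ is its level in this norm, a nested momentum method halves the error with $(\sqrt L+\tau)\mu^{-1/2}(L/\mu)^{o(1)}$ calls. The result covers all smooth strongly convex objectives, has a convex counterpart, and uses no Hessian or preconditioner. It lowers the number of partial derivatives needed by accelerated coordinate descent, by a polynomial factor for some spectra. It also shows that the dimension-free minimax error of derivative-free convex optimization, after $N$ function values and under $\tr[(\nabla^2f)^{1/2}]\le T$, is $T^2R^2N^{-2+o(1)}$, where $R$ bounds the initial distance. The power $1/2$ of the Hessian cannot be increased, and no constant tuning of a method with one momentum term attains the new rate.
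\end{abstract}

\begin{keyword}
Stochastic gradient descent \sep Acceleration \sep Multiplicative noise \sep Coordinate descent \sep Derivative-free optimization
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many tasks in learning and scientific computing reduce to
\[
\min_{x\in\mathbb R^d}f(x),
\]
where $f$ is convex and $L$-smooth and a full gradient is costly. One then uses a random estimator $g(x)$, built from a mini-batch, a single partial derivative, or a derivative along a random direction. We assume that every call uses fresh randomness and that
\[
g(x)=\nabla f(x)+\xi(x),\qquad \E\,\xi(x)=0 .
\]
The multiplicative noise scaling (MNS) condition is
\begin{equation}\label{mns}
\E\|\xi(x)\|^2\le\sigma^2\|\nabla f(x)\|^2 .
\end{equation}
When $f$ is $\mu$-strongly convex, several momentum methods halve the error with $O((1+\sigma^2)\sqrt{L/\mu})$ calls under \eqref{mns} \cite{VBS,GSW,Hermant}. Among them are SHANG and SHANG++ of Yu, Chen and Feng \cite{YCF}, which discretize the Hessian-driven Nesterov accelerated gradient (HNAG) flow \cite{CL}. This bound is optimal in terms of $\sigma$, $L$ and $\mu$. It is also disappointing. For a random partial derivative one has $1+\sigma^2=d$, and the bound equals the cost of using full gradients.

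The authors of \cite{YCF} explain their rate by two effective constants, $L_\sigma=(1+\sigma^2)L$ and $\mu_\sigma=\mu/(1+\sigma^2)$. Our starting point is that the two losses occur in different norms. In the Lyapunov function $f(x)-f(x^\star)+\frac\mu2\|v-x^\star\|^2$, noise enters the first part through the Hessian and the second through the identity. The rate thus multiplies the noise in the stiff directions by the noise in all directions. We ask whether each direction can instead be charged according to its own curvature. If $\nabla^2f\preceq H$, the natural condition is
\begin{equation}\label{half}
\E\langle\xi(x),H^{1/2}\xi(x)\rangle\le\tau\|\nabla f(x)\|^2 .
\end{equation}
It allows arbitrarily large noise in sufficiently flat directions.

We use a more general condition, which needs no fixed matrix and lets the eigenvectors of the Hessian vary with $x$. Write $f_0=f$ and
\[
f_t(y)=\min_x\Big\{f(x)+\frac1{2t}\|x-y\|^2\Big\}\quad(t>0),\qquad L(t)=\frac L{1+tL},
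\]
for the Moreau envelopes of $f$ and their smoothness constants.

\begin{definition}[Curvature-weighted MNS (CMNS)]\label{def}
The \emph{weighted variance} $\V(\zeta)$ of a square-integrable, mean-zero vector $\zeta$ is the least $V\ge0$ such that
\begin{equation}\label{V}
\E f_t(u+c\zeta)\le f_t(u)+\frac{c^2}2\sqrt{L(t)}\,V
\qquad\text{for all }t\ge0,\ u\in\mathbb R^d,\ c\in\mathbb R .
\end{equation}
The estimator $g$ satisfies CMNS with constant $\tau$ if $\V(\xi(x))\le\tau\|\nabla f(x)\|^2$ for all $x$.
\end{definition}

Since $L(t)\le L$, condition \eqref{mns} implies CMNS with $\tau=\sigma^2\sqrt L$. Condition \eqref{half} implies CMNS with the same $\tau$; see Lemma~\ref{tau}. To ensure integrability we always assume \eqref{mns} with some finite $\sigma$, whose value plays no role.

Spectral information has been used before for particular estimators. Accelerated coordinate descent \cite{Nes12,LS} needs $O(\sum_i\sqrt{M_i/\mu})$ partial derivatives per halving, where $M_i$ are the coordinate smoothness constants \cite{AQRY,NSt}. Accelerated random search needs $O(d\sqrt{L/\mu})$ directional derivatives \cite{NSp}. The closest work is that of Yue, Yang, Fang and Lin \cite{YYFL}. They introduced the effective dimension $T=\sup_x\tr[(\nabla^2f(x))^{1/2}]$ and stated a derivative-free bound of order $T/\sqrt\mu$ for quadratics. Their extension to other convex functions requires a Lipschitz Hessian and keeps a term proportional to $d$. For noise from data sampling, refined accelerated rates are known for least squares \cite{Jain,DANA,Yar} and for generalized linear prediction \cite{CDF}. In particular, Yarotsky \cite{Yar} uses many memory terms to accelerate SGD on quadratics. We know of no earlier bound of order $\tau/\sqrt\mu$ for general smooth objectives.

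Our aim is a method that (i) applies to every smooth convex objective, (ii) pays only for the weighted noise, and (iii) needs only scalar information about the problem. We obtain the following results.

\begin{enumerate}
\item We construct Nested SHANG. Under CMNS it needs $(\sqrt L+\tau)/\sqrt\mu$ calls per halving in the strongly convex case. In the convex case it reaches error $\epsilon$ from distance $R$ with $(\sqrt L+\tau)R/\sqrt\epsilon$ calls. Both bounds hold up to a subpolynomial factor.

\item For coordinate descent, we replace the square roots of the diagonal entries of the Hessian by the diagonal entries of its square root. These are never larger.

\item For derivative-free optimization, we determine the dimension-free minimax rate under a bound on $T$, up to a subpolynomial factor. The lower bound holds for all randomized algorithms.

\item When the noise is measured with the weight $H^s$, we prove that the optimal convergence exponent of span methods is $\min\{2,1/s\}$. Thus $s=1/2$ is the threshold for full acceleration.

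\item For $\tau=\sqrt L$, we show that every constant tuning of SHANG++ needs $\Omega((L/\mu)^{2/3})$ calls per halving, compared with $(L/\mu)^{1/2+o(1)}$ for the nested method.
\end{enumerate}

The construction draws on familiar ideas. Accelerating with approximate proximal points is the principle of Catalyst \cite{LMH}, and the effect of gradient errors on acceleration was analyzed in \cite{SLB}. Recursion through a chain of easier problems comes from linear solvers \cite{ST,DS}. An auxiliary sequence that absorbs the noise appears in \cite{NJLS}. The new ingredient is a description of the error that is preserved from one level to the next.

\paragraph{Notation}
Norms are Euclidean, $x^\star$ is a minimizer, and $\mathcal S_{\mu,L}$ is the class of $\mu$-strongly convex, $L$-smooth functions. We write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. For $F\in\mathcal S_{0,\ell}$ one has \cite[Theorem 2.1.5]{Nes04}
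\begin{equation}\label{breg}
\frac1{2\ell}\|\nabla F(x)-\nabla F(y)\|^2\le D_F(x,y)\le\frac\ell2\|x-y\|^2 .
\end{equation}
We use standard properties of envelopes \cite{BC}. The function $f_t$ belongs to $\mathcal S_{0,L(t)}$, is nonincreasing in $t$, and satisfies $(f_t)_{t'}=f_{t+t'}$. If $p=\nabla F_t(y)$ and $\bar x=y-tp$, then
\begin{equation}\label{prox}
\nabla F(\bar x)=p,\qquad F_t(y)=F(\bar x)+\frac t2\|p\|^2 .
\end{equation}

Section~\ref{methods} describes the method and its rates. Section~\ref{examples} gives applications and lower bounds. All proofs are completed in Section~\ref{analysis}, and Section~\ref{conclusion} lists what remains open.

\section{Nested Stochastic Hessian-driven Acceleration}\label{methods}

\subsection{An anchored HNAG flow}

Given a convex function $F$ and an anchor $y$, consider
\begin{equation}\label{flow}
x'=v-x-\beta\nabla F(x),\qquad v'=y-v-\frac1\gamma\nabla F(x).
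\end{equation}
This is the HNAG system with $v$ attracted to $y$ instead of $x$. With $t=\beta+1/\gamma$, eliminating $v$ gives
\[
x''+2x'+\beta\nabla^2F(x)x'+t\nabla F(x)+x-y=0 .
\]
At equilibrium, $x$ is the proximal point of $y$, and $\gamma(y-v)=\nabla F_t(y)$. The flow therefore converts gradients of $F$ into a gradient of the smoother function $F_t$. Moreover, $\gamma(y-v)$ is a moving average of the gradients used, so their noise is averaged along the way. We apply this conversion repeatedly.

\subsection{The Nested SHANG method}

The inputs are $L$, $\tau$, a starting point $x_{\rm in}$, and a number $h>0$. Put
\[
Q=1+Lh,\quad \Lambda=\max\{8,\log Q\},\quad
m=\big\lceil e^{\sqrt{\Lambda\log\Lambda}}\big\rceil,\quad
J=\Big\lceil\frac{\log Q}{2\log(m+1)}\Big\rceil,
\]
so that $m\ge16$, and
\begin{equation}\label{par}
\nu=\frac{10^{-J}}{40m^3},\qquad
n=\Big\lceil(2m+1)\log\frac{2m}\nu\Big\rceil,\qquad
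B=\max\Big\{1,\Big\lceil\frac\tau{\nu\sqrt L}\Big\rceil\Big\}.
\end{equation}
For $0\le j\le J$ define
\[
L_j=\frac L{(m+1)^{2j}},\qquad h_j=\frac1{L_j}-\frac1L,\qquad F_j=f_{h_j}\in\mathcal S_{0,L_j},
\]
\[
\alpha=\frac1{2m},\qquad\beta_j=\frac{2m}{L_j},\qquad\gamma_j=\frac{L_j}{m^2}.
\]
Then $F_0=f$, $h_J\ge h$, and $\beta_j+1/\gamma_j=h_{j+1}-h_j$.

We build estimators $G_j$ of $\nabla F_j$ recursively. Let $G_0(x)$ be the average of $B$ calls to $g(x)$. To evaluate $G_{j+1}(y)$, set $x_0=v_0=y$ and take $n$ semi-implicit steps of \eqref{flow}:
\begin{subequations}\label{scheme}
\begin{align}
\frac{v_{k+1}-v_k}\alpha&=y-v_{k+1}-\frac1{\gamma_j}G_j(x_k),\\
\frac{x_{k+1}-x_k}\alpha&=v_{k+1}-x_{k+1}-\beta_jG_j(x_k).
\end{align}
\end{subequations}
Each step evaluates $G_j$ once and uses the value in both lines. The result is
\[
G_{j+1}(y)=\gamma_j(y-v_n).
\]
Nested SHANG takes one gradient step on each level, starting from the smoothest:
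\begin{equation}\label{outer}
y_J=x_{\rm in},\qquad y_j=y_{j+1}-(h_{j+1}-h_j)\,G_{j+1}(y_{j+1})\quad(j=J-1,\dots,0).
\end{equation}
It returns $x_{\rm out}=y_0$.

\begin{theorem}\label{main}
Let $f\in\mathcal S_{0,L}$, and let $g$ satisfy CMNS with constant $\tau$. Then
\[
\E f(x_{\rm out})\le\min_x\Big\{f(x)+\frac1{2h}\|x-x_{\rm in}\|^2\Big\}.
\]
The number of calls to $g$ is at most
\[
\Big(1+\frac\tau{\sqrt L}\Big)\sqrt Q\;\omega(Q),\qquad
\omega(Q)=e^{C\sqrt{\Lambda\log\Lambda}}=Q^{o(1)},
\]
where $C$ is an absolute constant.
\end{theorem}

The details are in Section~\ref{proofmain}; the argument runs as follows.

\begin{proof}[Proof outline]
We split the error of $G_j$ as $\zeta+b$. The part $\zeta$ has mean zero and relative weighted variance at most $\nu\sqrt{L_j}$, although its Euclidean norm may be huge. The part $b$ may be biased, but it is small in the Euclidean norm.

The usual Lyapunov function cannot tolerate $\zeta$. We therefore compare $v_k$ with a moving point that receives the same noise as $v_k$. The noise then cancels from the quadratic term. It appears only through values of $F_j$, and \eqref{V} controls those.

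One run of \eqref{scheme} averages about $m$ noise vectors, which divides the weighted variance by about $m$. It also divides $\sqrt{L_j}$ by $m+1$. These effects balance because the weight is a square root, so the bound on $\zeta$ is reproduced. The bound on the mean square of $b$ grows only tenfold per level, and there are $o(\log Q)$ levels.
\end{proof}

\begin{corollary}\label{rates}
Let $f\in\mathcal S_{\mu,L}$, and let $g$ satisfy CMNS with constant $\tau$.
\begin{itemize}
\item[(1)] If $\mu>0$, run the method $k$ times in succession with $h=1/\mu$. The final point $x^{(k)}$ satisfies
\[
\E[f(x^{(k)})-f(x^\star)]\le2^{-k}\big(f(x_{\rm in})-f(x^\star)\big),
\]
and $f(x^{(k)})\to f(x^\star)$ almost surely. Each run uses $(\sqrt L+\tau)\mu^{-1/2}(L/\mu)^{o(1)}$ calls.
\item[(2)] If $\mu=0$, $\|x_{\rm in}-x^\star\|\le R$ and $0<\epsilon\le LR^2$, run it once with $h=R^2/(2\epsilon)$. Then $\E f(x_{\rm out})-f(x^\star)\le\epsilon$ after $(\sqrt L+\tau)R\,\epsilon^{-1/2}(LR^2/\epsilon)^{o(1)}$ calls.
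\end{itemize}
\end{corollary}

\begin{proof}
For (2), take $x=x^\star$ in Theorem~\ref{main}. For (1), take $x=(x_{\rm in}+x^\star)/2$. Strong convexity gives $f(x)+\frac\mu2\|x-x_{\rm in}\|^2\le\frac12f(x_{\rm in})+\frac12f(x^\star)$. The expected errors are summable, which implies almost-sure convergence.
\end{proof}

\begin{remark}\label{range}
The proof uses \eqref{V} only for $0\le t\le h_J$. Theorem~\ref{main} remains true if Definition~\ref{def} is restricted to this range.
\end{remark}

\paragraph{Cost}
All coefficients are fixed in advance. The method stores $O(J)$ vectors. Apart from forming the averages $G_0$, it performs $Q^{1/2+o(1)}$ vector operations.

\section{Applications and Lower Bounds}\label{examples}

In this section $f\in\mathcal S_{0,L}$ is twice continuously differentiable. Let $r_i$ and $T$ be positive numbers such that
\begin{equation}\label{rT}
\big[(\nabla^2f(x))^{1/2}\big]_{ii}\le r_i,\qquad\tr\big[(\nabla^2f(x))^{1/2}\big]\le T\qquad\text{for all }x .
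\end{equation}
The largest eigenvalue is at most the trace, so we may assume $\sqrt L\le T\le\sum_ir_i$.

\begin{lemma}\label{tau}
Let $Z\sim\mathcal N(0,I_d)$. CMNS holds in each of the following cases.
\begin{itemize}
\item[(1)] $\nabla^2f\preceq H$ and \eqref{half} holds. The constant is $\tau$.
\item[(2)] $g(x)=\pi_i^{-1}\partial_if(x)e_i$, with $i$ drawn with probability $\pi_i$. The constant is $\max_ir_i/\pi_i$.
\item[(3)] $g(x)=\langle\nabla f(x),Z\rangle Z$. The constant is $3T$.
\item[(4)] $g(x)=(1+\sigma Z)\odot\nabla f(x)$. The constant is $\sigma^2\max_ir_i$.
\end{itemize}
\end{lemma}

Case (4) is the componentwise perturbation used in the experiments of \cite{YCF}, applied to the full gradient. Table~\ref{tab} collects the resulting bounds.

\begin{table}[ht]
\centering
\caption{Calls per halving, multiplied by $\sqrt\mu$. Constants are omitted, as is the factor $(L/\mu)^{o(1)}$ in the last column.}\label{tab}
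\begin{tabular}{lll}
\toprule
Estimator&Earlier bound&Nested SHANG\\
\midrule
Random coordinate&$\sum_i\sqrt{M_i}$ \cite{AQRY,NSt}&$\sum_ir_i$\\
Gaussian direction&$d\sqrt L$ \cite{NSp}&$T$\\
Componentwise noise&$(1+\sigma^2)\sqrt L$ \cite{GSW,YCF}&$\sqrt L+\sigma^2\max_ir_i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Coordinate descent}

Corollary~\ref{rates} and Lemma~\ref{tau}(2), with $\pi_i$ proportional to $r_i$, give the following bound.

\begin{corollary}\label{cd}
If $f\in\mathcal S_{\mu,L}$ with $\mu>0$, then Nested SHANG halves the expected error with $\mu^{-1/2}(L/\mu)^{o(1)}\sum_ir_i$ partial derivatives.
\end{corollary}

Every positive semidefinite matrix $A$ satisfies $(A^{1/2})_{ii}\le\|A^{1/2}e_i\|=\sqrt{A_{ii}}$. Hence $r_i=\sqrt{M_i}$ is always admissible, and Corollary~\ref{cd} contains the bound of \cite{AQRY,NSt} up to the subpolynomial factor.

The gain can be polynomial. Let $U$ be a normalized Hadamard matrix, let $H=U\operatorname{diag}(1,2^{-2},\dots,d^{-2})U^{\top}$, and consider all $f$ with $d^{-2}I\preceq\nabla^2f\preceq H$. On this class the MNS bound is of order $d^2$. The bound of \cite{AQRY,NSt} is of order $d^{3/2}$, because $H_{ii}\asymp1/d$. We may take $r_i=(H^{1/2})_{ii}\le(1+\log d)/d$, so uniform sampling in Corollary~\ref{cd} needs only $d^{1+o(1)}$ partial derivatives.

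\subsection{Derivative-free optimization}

\begin{theorem}\label{zo}
Consider the convex $C^2$ functions with $\tr[(\nabla^2f)^{1/2}]\le T$ that have a minimizer within distance $R$ of the origin.
\begin{itemize}
\item[(1)] In every dimension, Nested SHANG with Gaussian finite differences attains expected error $T^2R^2N^{-2+o(1)}$ with $N$ function values. The $o(1)$ term depends only on $N$.
\item[(2)] In dimension $2N$, every randomized algorithm using $N$ function values or directional derivatives has worst-case expected error at least $T^2R^2/(16N^2)$.
\end{itemize}
\end{theorem}

\subsection{Sharpness of the square root}

Fix $s\in[0,1]$ and $\sigma_s>0$. Consider all problems, in all dimensions, with $\|x_{\rm in}-x^\star\|\le R$ and
\begin{equation}\label{orders}
0\preceq\nabla^2f\preceq H\preceq LI,\qquad
\E\langle\xi(x),(H/L)^s\xi(x)\rangle\le\sigma_s^2\|\nabla f(x)\|^2
\end{equation}
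for some matrix $H$. The case $s=0$ is MNS, and the condition weakens as $s$ grows. A \emph{span method} is one whose queries and output lie in $x_{\rm in}$ plus the span of the answers already received. Nested SHANG is such a method.

\begin{theorem}\label{sharp}
Under \eqref{orders}, the minimax expected error of span methods after $N$ calls is
\[
LR^2N^{-\min\{2,\,1/s\}+o(1)},
\]
where $1/0=\infty$. For $N\ge1+\sigma_s^2$ it is at least $(1+\sigma_s^2)^2LR^2/(192N^2)$.
\end{theorem}

For $s=1/2$ we have $\tau=\sigma_s^2\sqrt L$, and the last bound is $(\sqrt L+\tau)^2R^2/(192N^2)$. So Corollary~\ref{rates}(2) also has the right dependence on $L$ and $\tau$.

\subsection{One momentum term is not enough}

With constant parameters, eliminating $v_k$ from SHANG or SHANG++ gives a recursion
\begin{equation}\label{one}
x_{k+1}=x_k+c_1(x_k-x_{k-1})-c_2g_k-c_3(g_k-g_{k-1}),
\end{equation}
where $g_k$ averages $B\ge1$ calls at $x_k$. Heavy ball and Nesterov's method have the same form. Consider the scalar problems
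\begin{equation}\label{family}
f(x)=\frac\lambda2x^2,\qquad g(x)=(1+\lambda^{-1/4}Z)\lambda x,\qquad\mu\le\lambda\le1,
\end{equation}
with $Z\sim\mathcal N(0,1)$. They satisfy \eqref{half} with $H=\lambda$ and $L=\tau=1$. A single tuning of Nested SHANG halves the error on each of them with $\mu^{-1/2-o(1)}$ calls.

\begin{theorem}\label{single}
Let $0<\mu\le1/2$, $0<\rho<1$ and $c_1,c_2,c_3\in\mathbb R$. Suppose that \eqref{one} satisfies $\E x_k^2=O((1-\rho)^{2k})$ on every problem \eqref{family} and for all initial values $x_{-1},x_0$. Then $B/\rho\ge\mu^{-2/3}/8$.
\end{theorem}

\section{Convergence Analysis}\label{analysis}

Within one run of \eqref{scheme}, let $\mathcal F_k$ contain all randomness used before $G_j(x_k)$ is evaluated, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The algorithm is a finite linear recursion and $\nabla f$ is Lipschitz. Together with \eqref{mns}, this makes every vector below square integrable.

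\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

Weighted variances add along martingales.

\begin{lemma}\label{add}
Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable. Suppose that its conditional law given $\mathcal F_k$ has mean zero and weighted variance at most $V_k$. Then, for deterministic $c_0,\dots,c_{n-1}$,
\[
\V\Big(\sum_kc_k\zeta_k\Big)\le\sum_kc_k^2\,\E V_k .
\]
\end{lemma}

\begin{proof}
The vector $U_k=u+c\sum_{i<k}c_i\zeta_i$ is $\mathcal F_k$-measurable. By \eqref{V}, $\E_kf_t(U_{k+1})\le f_t(U_k)+\frac12c^2c_k^2\sqrt{L(t)}\,V_k$. Take expectations and sum over $k$.
\end{proof}

Fix a number $\chi\ge0$. It is zero for Theorem~\ref{main} and will later cover finite-difference errors. Call $G_j$ \emph{$\delta$-accurate} if, for every $x$, it has a decomposition $G_j(x)=\nabla F_j(x)+\zeta+b$, measurable in $x$ and the randomness, with
\begin{equation}\label{acc}
\E\zeta=0,\quad
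\V(\zeta)\le\nu\sqrt{L_j}\,\big(\|\nabla F_j(x)\|^2+\chi\big),\quad
\E\|b\|^2\le\delta\big(\|\nabla F_j(x)\|^2+\chi\big).
\end{equation}
The vectors $\zeta$ and $b$ may be dependent. The next lemma is the main step.

\begin{lemma}\label{level}
If $G_j$ is $\delta$-accurate and $m\nu\le\delta\le1/(40m^2)$, then $G_{j+1}$ is $10\delta$-accurate.
\end{lemma}

\begin{proof}
Fix the anchor $y$. Abbreviate $F=F_j$, $\ell=L_j$, $\gamma=\gamma_j$, $t=h_{j+1}-h_j$, and
\[
\theta=\frac1{2m+1},\qquad q=1-\theta,\qquad a=\frac m{2\ell}.
\]
Note that $q\gamma a=\theta$ and $\theta a\le1/(4\ell)$. The scheme \eqref{scheme} reads
\[
v_{k+1}=q\big(v_k-aG_j(x_k)\big)+\theta y,\qquad
x_{k+1}=q\big(x_k-\ell^{-1}G_j(x_k)\big)+\theta v_{k+1}.
\]
Put $p=\nabla F_{j+1}(y)$, $\bar x=y-tp$ and $\bar v=y-p/\gamma$. The pair $(\bar x,\bar v)$ is a fixed point when $G_j$ is replaced by $p$, and $\nabla F(\bar x)=p$ by \eqref{prox}.

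Define $\phi(z)=D_F(\bar x+z,\bar x)$. Then $\phi\in\mathcal S_{0,\ell}$, $\phi\ge0$ and $\phi(0)=0$. Since $\phi$ is a translate of $F$ plus an affine function, \eqref{V} gives
\begin{equation}\label{jensen}
\E\phi(u+c\zeta)\le\phi(u)+\frac{c^2}2\sqrt\ell\,\V(\zeta).
\end{equation}
Let $z_k=x_k-\bar x$ and $g_k=\nabla\phi(z_k)$, so that $G_j(x_k)=p+g_k+\zeta_k+b_k$. Set
\[
P_k=\|p+g_k\|^2+\chi,\qquad P=\|p\|^2+\chi .
\]
Then $P_k\le2\|g_k\|^2+2P$.

\emph{Separating the noise.}
Write $v_k-\bar v=s_k+u_k$, where $s_0=p/\gamma$, $u_0=0$, and
\[
s_{k+1}=q\big(s_k-a(g_k+b_k)\big),\qquad u_{k+1}=q(u_k-a\zeta_k).
\]
Define $z_k^+=z_k-(g_k+\zeta_k+b_k)/\ell$ for $k\ge0$, and $z_{-1}^+=(m+1)^2p/\ell$. Then
\begin{equation}\label{z}
z_k=qz_{k-1}^++\theta u_k+\theta s_k\qquad(k\ge0).
\end{equation}
Our Lyapunov function is
\[
\mathcal E_k=\phi(z_{k-1}^+)+\frac\gamma{2q}\|s_k\|^2 .
\]
By \eqref{breg}, $\ell\mathcal E_0\le(m+1)^4P$.

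\emph{One step.}
Convexity and \eqref{z} imply
\begin{equation}\label{s1}
\phi(z_k)-\theta\langle g_k,s_k\rangle\le\phi(z_k-\theta s_k)\le q\phi(z_{k-1}^+)+\theta\phi(u_k).
\end{equation}

Next let $w=z_k-g_k/\ell$ and $w'=w-\zeta_k/\ell$. Smoothness gives $\phi(w)\le\phi(z_k)-\|g_k\|^2/(2\ell)$. Adding the lower bounds in \eqref{breg} for $(w,z_k)$ and $(z_k,w)$ gives $\langle\nabla\phi(w)-g_k,\nabla\phi(w)\rangle\le0$, so $\|\nabla\phi(w)\|\le\|g_k\|$. By \eqref{acc} and \eqref{jensen},
\[
\E_kD_\phi(w',w)=\E_k\phi(w')-\phi(w)\le\frac{\nu P_k}{2\ell}.
\]
Hence \eqref{breg} yields $\E_k\|\nabla\phi(w')\|^2\le2\|g_k\|^2+2\nu P_k$. Since $z_k^+=w'-b_k/\ell$, smoothness and Young's inequality give
\[
\phi(z_k^+)\le\phi(w')+\frac1{32\ell}\|\nabla\phi(w')\|^2+\frac{17}{2\ell}\|b_k\|^2 .
\]
Combining these estimates, we obtain
\begin{equation}\label{s2}
\E_k\phi(z_k^+)\le\phi(z_k)-\frac7{16\ell}\|g_k\|^2+\frac1\ell\Big(\nu+\frac{17}2\delta\Big)P_k .
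\end{equation}

For the quadratic part, expand
\[
\frac\gamma{2q}\|s_{k+1}\|^2=\frac{q\gamma}2\|s_k\|^2-\theta\langle g_k+b_k,s_k\rangle+\frac{\theta a}2\|g_k+b_k\|^2 .
\]
We have $-\theta\langle b_k,s_k\rangle\le\frac{\theta\gamma}2\|s_k\|^2+\frac\theta{2\gamma}\|b_k\|^2$ and $\frac\theta{2\gamma}\le\frac m{4\ell}$. Therefore
\begin{equation}\label{s3}
\frac\gamma{2q}\|s_{k+1}\|^2\le\frac\gamma2\|s_k\|^2-\theta\langle g_k,s_k\rangle+\frac{\|g_k\|^2}{4\ell}+\frac{m+1}{4\ell}\|b_k\|^2 .
\end{equation}
Inequalities \eqref{s1}--\eqref{s3} give
\begin{equation}\label{step}
\E_k\mathcal E_{k+1}\le q\mathcal E_k+\theta\phi(u_k)-\frac3{16\ell}\|g_k\|^2+\frac1\ell\Big(\nu+\frac{m+35}4\delta\Big)P_k .
\end{equation}

\emph{Summation.}
We have $u_k=-a\sum_{i<k}q^{k-i}\zeta_i$. Lemma~\ref{add} and \eqref{jensen} show that
\[
\E\phi(u_k)\le\frac{m^2\nu}{8\ell}\sum_{i<k}q^{2(k-i)}\,\E P_i .
\]
Let $W_k=q^{n-1-k}$ for $0\le k<n$. Since $W_kq^{2(k-i)}=W_iq^{k-i}$ and $\theta\sum_{l\ge1}q^l\le1$,
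\[
\theta\sum_kW_k\,\E\phi(u_k)\le\frac{m^2\nu}{8\ell}\sum_kW_k\,\E P_k .
\]
The conditions $m\ge16$ and $m\nu\le\delta$ imply $\nu+\frac{m^2\nu}8+\frac{m+35}4\delta\le m\delta$. Put $S=\sum_kW_k\E\|g_k\|^2$. Multiply \eqref{step} by $\ell W_k$, take expectations, and sum:
\begin{align*}
\ell\,\E\mathcal E_n+\frac3{16}S&\le q^n(m+1)^4P+m\delta\sum_kW_k\,\E P_k\\
&\le q^n(m+1)^4P+2m\delta S+2m(2m+1)\delta P .
\end{align*}
By \eqref{par}, $q^n\le\nu/(2m)\le\delta/(2m^2)$. For $m\ge16$ this gives $q^n(m+1)^4\le(m^2-2m)\delta$. Also $2m\delta\le1/16$. Thus
\begin{equation}\label{total}
\ell\,\E\mathcal E_n+\frac18S\le5m^2\delta P .
\end{equation}
In particular, $S\le P$.

\emph{The new decomposition.}
The output is $G_{j+1}(y)=p+\zeta'+b'$, where
\[
b'=-\gamma s_n,\qquad\zeta'=-\gamma u_n=\theta\sum_kW_k\zeta_k .
\]
By \eqref{total}, $\E\|b'\|^2\le2\gamma\,\E\mathcal E_n\le10\delta P$. The vector $\zeta'$ has mean zero, and Lemma~\ref{add} gives
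\[
\V(\zeta')\le\theta^2\nu\sqrt\ell\,\Big(2S+\frac{2P}{1-q^2}\Big)
\le\theta\Big(2\theta+\frac2{1+q}\Big)\nu\sqrt\ell\,P
\le\frac{3\theta}2\,\nu\sqrt\ell\,P .
\]
Finally, $\frac32\theta\sqrt\ell\le\sqrt\ell/(m+1)=\sqrt{L_{j+1}}$. This proves \eqref{acc} on level $j+1$.
\end{proof}

The next lemma passes from one envelope to the one below it.

\begin{lemma}\label{down}
Let $G_{j+1}$ be $\delta$-accurate with $m\nu\le\delta\le1/(40m^2)$, and put $t=h_{j+1}-h_j$. Then
\[
\E F_j\big(y-tG_{j+1}(y)\big)\le F_{j+1}(y)+\frac{t\chi}2 .
\]
\end{lemma}

\begin{proof}
Keep the notation above and write $G_{j+1}(y)=p+\zeta+b$. By \eqref{prox},
\[
F_j\big(y-tG_{j+1}(y)\big)=F_{j+1}(y)-\frac t2\|p\|^2-t\langle p,\zeta+b\rangle+\phi(-t\zeta-tb).
\]
The third term has expectation at most $t\sqrt\delta\,P$. The last is at most $\frac12\phi(-2t\zeta)+\frac12\phi(-2tb)$. By \eqref{jensen} and \eqref{breg}, its expectation is at most $t^2\ell\,(\nu/(m+1)+\delta)P$. Since $t\ell\le(m+1)^2$, these two contributions total at most
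\[
t\big(\sqrt\delta+(m+1)\nu+(m+1)^2\delta\big)P\le\frac t2P .\qedhere
\]
\end{proof}

We now assemble the levels. By Lemma~\ref{add}, the error of $G_0(x)$ has weighted variance at most $(\tau/B)\|\nabla f(x)\|^2$. So $G_0$ is $m\nu$-accurate, with $b=0$. Since $10^Jm\nu=1/(40m^2)$, Lemma~\ref{level} shows that $G_j$ is $10^jm\nu$-accurate for all $j\le J$. Applying Lemma~\ref{down} conditionally to each step of \eqref{outer} gives
\begin{equation}\label{final}
\E f(x_{\rm out})\le f_{h_J}(x_{\rm in})+\frac{h_J\chi}2\le f_h(x_{\rm in})+\frac{h_J\chi}2 .
\end{equation}
With $\chi=0$, this is the claimed estimate.

The number of calls is $B\sum_{j=1}^Jn^j\le2Bn^J$. Our parameters satisfy
\[
J\le2\sqrt{\Lambda/\log\Lambda}\le\log m,\qquad(m+1)^J\le(m+1)\sqrt Q,\qquad n\le C_1(m+1)\log m
\]
for an absolute constant $C_1$. Therefore
\[
2Bn^J\le\Big(1+\frac\tau{\sqrt L}\Big)\sqrt Q\cdot80m^3(m+1)(10C_1\log m)^J .
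\]
The logarithm of the last factor is $O(\sqrt{\Lambda\log\Lambda})$. The proof of Theorem~\ref{main} is complete.

\subsection{Proof of Lemma~\ref{tau}}

For $f\in C^2$, the map $I+t\nabla f$ is a $C^1$ diffeomorphism. Differentiating \eqref{prox} gives $\nabla^2f_t(y)=A(I+tA)^{-1}$, where $A=\nabla^2f(\bar x)$. For $0\le\lambda\le L$, the number $\lambda/(1+t\lambda)$ is at most both $\lambda$ and $L(t)$. Hence
\begin{equation}\label{hess}
\nabla^2f_t(y)\preceq L(t)^{1-s}A^s\qquad(0\le s\le1).
\end{equation}
Below, $D=\nabla f(x)$ and $K=\frac12c^2\sqrt{L(t)}$.

(1) By the L\"owner--Heinz inequality, $A\preceq H$ implies $A^s\preceq H^s$. Taylor's formula and $\E\xi=0$ give
\begin{equation}\label{gaps}
\E f_t(u+c\xi)-f_t(u)\le\frac{c^2}2L(t)^{1-s}\,\E\langle\xi,H^s\xi\rangle .
\end{equation}
Take $s=1/2$.

(2) Put $u'=u-cD$. By \eqref{hess} and \eqref{rT}, $\partial_i^2f_t\le\sqrt{L(t)}\,r_i$. Therefore
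\[
\E f_t(u'+cg(x))\le f_t(u')+c\langle\nabla f_t(u'),D\rangle+K\sum_i\frac{r_i}{\pi_i}D_i^2 .
\]
By convexity, the first two terms sum to at most $f_t(u)$.

(3) Assume $D\ne0$, put $e=D/\|D\|$, and write $Z=we+Z_\perp$. Then $\xi=\|D\|((w^2-1)e+wZ_\perp)$, with $w$ and $Z_\perp$ independent. Let $\Pi$ be the projection onto $e^\perp$. The heat equation and \eqref{hess} give, for any $u'$ and $\varsigma$,
\[
\E f_t(u'+\varsigma Z_\perp)-f_t(u')=\frac12\int_0^{\varsigma^2}\E\tr\big[\Pi\,\nabla^2f_t(u'+\sqrt v\,Z_\perp)\big]\,dv\le\frac{\varsigma^2}2\sqrt{L(t)}\,T .
\]
Applied conditionally on $w$, this bounds the contribution of $Z_\perp$ by $KT\|D\|^2$. The variable $w^2-1$ has mean zero and variance $2$. By Taylor's formula, the remaining term contributes at most $2KT\|D\|^2$.

(4) The noise is the sum of the independent vectors $\sigma Z_iD_ie_i$. Their weighted variances are at most $\sigma^2r_iD_i^2$, and Lemma~\ref{add} applies.

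\subsection{Proof of Theorem~\ref{zo}}

(1) For a target error $\epsilon$, take $x_{\rm in}=0$, $L=T^2$, $\tau=3T$, $h=R^2/\epsilon$ and $\chi=\epsilon/h_J$. Form $G_0$ from the differences
\[
\frac{f(x+\varsigma Z)-f(x)}\varsigma\,Z=\langle\nabla f(x),Z\rangle Z+b,\qquad\|b\|\le\frac{L\varsigma}2\|Z\|^3 .
\]
Choose $\varsigma>0$ with $L^2\varsigma^2(d+4)^3\le4m\nu\chi$. Since $\E\|Z\|^6\le(d+4)^3$, Lemmas~\ref{tau}(3) and~\ref{add} show that $G_0$ is $m\nu$-accurate. Then \eqref{final} bounds the expected error by $\epsilon$. The number of function values is at most $8\sqrt Q\,\omega(Q)$, with $Q=1+T^2R^2/\epsilon$. Solving for $\epsilon$ proves the claim.

(2) Let $d=2N$ and $\sqrt\lambda=T/d$. Draw $x^\star$ uniformly from the sphere of radius $R$, and set $f(x)=\frac\lambda2\|x\|^2-\lambda\langle x,x^\star\rangle$. Fix the random seed of the algorithm. Each query reveals one linear measurement of $x^\star$, and we may assume that the measurement vectors are orthonormal.

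Let $x_k^\perp$ be the part of $x^\star$ orthogonal to the first $k$ of these vectors. By induction, given the answers, $x_k^\perp$ is uniform on a centered sphere in their orthogonal complement. Hence
\[
\E\|x_{k+1}^\perp\|^2=\Big(1-\frac1{d-k}\Big)\E\|x_k^\perp\|^2,
\]
and $\E\|x_N^\perp\|^2=R^2/2$. As $x_N^\perp$ has conditional mean zero, every output satisfies $\E\|x_{\rm out}-x^\star\|^2\ge R^2/2$. The average error is at least $\lambda R^2/4=T^2R^2/(16N^2)$.

\subsection{Proof of Theorem~\ref{sharp}}

\emph{Upper bound.}
If $s\le1/2$, then $(H/L)^{1/2}\preceq(H/L)^s$. Thus CMNS holds with $\tau=\sigma_s^2\sqrt L$. If $s>1/2$, then \eqref{gaps} gives CMNS on the range $t\le h_J$, with
\[
\tau=\sigma_s^2\sqrt L\,(L/L_J)^{s-1/2}=\sigma_s^2\sqrt L\,Q^{s-1/2+o(1)} .
\]
Here $L_J$ depends only on $L$ and $Q$. By Theorem~\ref{main} and Remark~\ref{range}, the error is at most $LR^2/(2(Q-1))$ after $Q^{\max\{1/2,s\}+o(1)}$ calls.

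\emph{Lower bound.}
We use Nesterov's quadratic \cite[Theorem 2.1.7 and its proof]{Nes04}. For $k\ge1$ and $\lambda,R>0$, there is a convex quadratic on $\mathbb R^{2k+1}$, with $\nabla^2f\preceq\lambda I$ and $\|x^\star\|=R$, that has two properties. If $x$ is supported on the first $i$ coordinates, then $\nabla f(x)$ is supported on the first $i+1$. If $x$ is supported on the first $k$ coordinates, then
\[
f(x)-f(x^\star)\ge\frac{3\lambda R^2}{32(k+1)^2}.
\]

Take $x_{\rm in}=0$, $\lambda\le L$, $H=\lambda I$ and $\pi=(1+\sigma_s^2(L/\lambda)^s)^{-1}$. Let the estimator return $\nabla f(x)/\pi$ with probability $\pi$, and zero otherwise. Then \eqref{orders} holds. Suppose that $\pi N\ge1$, and put $k=\lfloor2\pi N\rfloor$. By Markov's inequality, at most $k$ answers are nonzero with probability at least $1/2$. Since $k+1\le3\pi N$, every span method has expected error at least
\[
\frac{\lambda R^2}{192\,\pi^2N^2}.
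\]
The choice $\lambda=L$ gives the explicit bound in the theorem. For $s>1/2$, choose $\lambda$ with $\sigma_s^2(L/\lambda)^s=N-1$. Then $\pi N=1$, and the bound becomes $\frac1{192}LR^2(\sigma_s^2/(N-1))^{1/s}$.

\subsection{Proof of Theorem~\ref{single}}

The means $\E x_k$ obey a linear recursion with characteristic polynomial
\[
p_\lambda(z)=z^2-\big(1+c_1-(c_2+c_3)\lambda\big)z+c_1-c_3\lambda .
\]
By hypothesis, its roots have modulus at most $1-\rho$. Thus $p_\lambda(1)=c_2\lambda>0$, $p_\lambda(-1)>0$, and $\Delta(\lambda):=1-p_\lambda(0)\in[\rho,2)$. The function $\Delta$ is affine on $[\mu,1]$, so its slope is at most $4$.

The noise terms $\xi_k=g_k-\lambda x_k$ are uncorrelated, and $\E\xi_k^2=\lambda^{3/2}B^{-1}\E x_k^2$. Their effect on $x_k$ has transfer function $-((c_2+c_3)z-c_3)/p_\lambda(z)$. By the Yule--Walker equations, the squared $\ell_2$ norm of its impulse response is
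\[
\Gamma=\frac1{2\Delta(\lambda)}\Big(\frac{c_2^2}{p_\lambda(1)}+\frac{(c_2+2c_3)^2}{p_\lambda(-1)}\Big)\ge\frac{c_2}{2\lambda\Delta(\lambda)} .
\]
For $x_0\ne0$, the finite sum $X=\sum_{k\ge0}\E x_k^2$ satisfies $X\ge x_0^2+\Gamma\lambda^{3/2}B^{-1}X$. Therefore
\begin{equation}\label{stab}
c_2\sqrt\lambda<2B\,\Delta(\lambda)\qquad(\mu\le\lambda\le1).
\end{equation}
On the other hand, the roots $z_1,z_2$ of $p_\mu$ satisfy
\begin{equation}\label{slow}
\frac{\Delta(\mu)}{c_2\mu}=\frac{1-z_1z_2}{(1-z_1)(1-z_2)}=\frac1{1-z_1}+\frac1{1-z_2}-1\le\frac2\rho .
\end{equation}
If $\rho\le\mu$, the theorem is immediate. Otherwise take $\lambda=\rho$ in \eqref{stab}, and note that $\Delta(\rho)\le\Delta(\mu)+4\rho\le5\Delta(\mu)$. Together with \eqref{slow}, this gives $\rho^{3/2}<20B\mu$. Hence
\[
B/\rho>B^{1/3}(20\mu)^{-2/3}\ge\mu^{-2/3}/8 .
\]

\section{Conclusion}\label{conclusion}

Multiplicative noise need only be charged according to the square root of the curvature that it meets. Nested SHANG achieves this for all smooth convex objectives, using only linear combinations of stochastic gradients. The result improves the bound for accelerated coordinate descent and gives the optimal exponent for derivative-free optimization under a bound on the effective dimension.

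Several limitations remain. We do not know whether the factor $\omega(Q)$ can be removed. Nesting creates bias, and adversarial relative bias is known to cause some loss of acceleration \cite{VG}. Our constants are large, we report no experiments, and bounds on $L$ and $\tau$ are required. Finally, when the noise is concentrated in the stiffest directions, as mini-batch noise can be, $\tau$ is comparable to $\sigma^2\sqrt L$ and there is no gain over SHANG++.

\end{document}
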